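# Combining Noisy Optimizers Beyond the Resolution of Races

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A race with $n$ evaluations cannot rank points whose fitness values differ by much less than $n^{-1/2}$, yet many noisy optimizers converge faster than that. This paper asks whether one algorithm can nevertheless keep up with every member of a countable list of optimizers. The domain is compact, the noise is sub-Gaussian, and guarantees are asymptotic for each fixed fitness. We show that: (i) in *distance to the optimum*, one algorithm attains the best convergence exponent of the list on every Hölder fitness with a unique minimizer. At fixed confidence and for rates from a countable catalogue, exponential ones included, it loses only a constant factor in budget and an unavoidable factor 2 in distance. (ii) In *simple regret* no such algorithm exists, even against a race and a quadratic surrogate on convex functions of one variable. (iii) What can be guaranteed in simple regret, for all lists and all bounded fitnesses, is every exponent up to $1/2$ together with exactly one larger exponent chosen in advance.

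**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Theory

**Keywords:** Noisy optimization, races, surrogate models, algorithm portfolios

## 1. INTRODUCTION

Coulom, Rolet, Sokolovska and Teytaud [6] compare three noisy optimizers, and each of them wins somewhere. With Bernoulli evaluations of $\lambda\|x-x^*\|$, the race-based R-EDA approaches the optimum at rate about $1/n$, against a measured $n^{-1/2}$ for the surrogate method QLR. On $c+\lambda\|x-x^*\|^2$ with $c>0$, QLR keeps its rate while the bound for R-EDA drops to $n^{-1/4}$. UH-CMA fails in their Bernoulli experiments, but converges exponentially fast under multiplicative noise. The authors conclude that progress should mean one algorithm that does well in all cases without being tuned to the problem.

We study the general form of this demand: given any list of optimizers, is there one algorithm that is as fast as the best of them on every fitness?

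Without noise, one shares the budget and keeps the best point, as in Levin's universal search [13]. With large noise, this last step is the bottleneck. A surrogate method can come within $1/n$ of the optimal value after $n$ evaluations, and a race needs about $n^2$ evaluations to check this. The algorithm must therefore choose between answers that it cannot afford to compare.

### State of the art

Wrappers that run several optimizers and select by empirical fitness [11, 18] pay an additive error of at least the order $n^{-1/2}$. This is harmless when the target rate is no faster, as for general convex functions [1, 4]. It destroys the faster rates available on smooth strongly convex functions [17].

The closest work is that of Cauwet, Liu, Rozière and Teytaud [5]. They pass the $n^{-1/2}$ barrier by comparing *old* recommendations, whose differences are large enough to be measured. Their analysis covers finitely many optimizers, each of which must have simple regret $(C_i+o(1))n^{-\alpha_i}$. This makes the past ranking predict the future one, but a misspecified optimizer need not behave so regularly. We keep their idea of examining small budgets and assume nothing about the optimizers that lose. The results are as follows.

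- On Hölder fitnesses with a unique minimizer, one algorithm matches a whole countable list in distance to the optimum, which is the criterion of [6] (Theorem 4 and Corollary 5).
- In simple regret, a race and a quadratic surrogate cannot both be matched, even on convex fitnesses (Theorem 2).
- If the fitness grows between the powers $p$ and $q$ of the distance, with $1\le q<p$, the fraction of the best regret exponent that can be guaranteed is exactly $q/p$. Nothing is lost when $p=q$ (Corollary 5 and Theorem 8).
- With no growth assumption, we characterize the regret guarantees that can hold together (Theorems 6 and 8). All exponents can still be attained outside a sparse set of budgets (Theorem 7).

Several ingredients are classical. Deciding between countably many hypotheses in the limit goes back to [7, 9], and automatic selection among convergence accelerators to [8]. Intersecting confidence regions comes from [10, 12], and majority voting among independent runs from [16]. The lower bound combines the mechanism behind the impossibility of adaptive confidence intervals [3, 15] with the construction of one bad function for infinitely many budgets, as in [2]. A different obstruction to adaptation, for cumulative regret, is given in [14].

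## 2. FRAMEWORK

The domain $X\subset\mathbb R^D$ is compact. A *fitness* is a bounded Borel function $f:X\to\mathbb R$ together with a noise model, and $f^*=\inf f$. An evaluation at $x$ has mean $f(x)$, and its law given the past depends only on $x$. We assume that for some unknown $v<\infty$, the average $\hat f(x)$ of $k$ evaluations satisfies
$$P(|\hat f(x)-f(x)|>u)\le 2e^{-ku^2/v}\quad\text{for all }x,k,u.\tag{1}$$
This covers the Bernoulli, uniform and multiplicative Gaussian noises of [6].

A fitness is *well posed* if it has a minimizer $x^*$ and $f(x_k)\to f^*$ implies $x_k\to x^*$. Every continuous fitness with a unique minimizer is well posed.

A *solver* $A$ is a measurable, possibly randomized procedure which, given a budget $m$, makes at most $m$ evaluations and returns a point $A(m)\in X$. Only evaluations are counted. When a budget is too small for a description below to make sense, the solver returns an arbitrary point. A *portfolio* is a list $A_1,A_2,\dots$ of solvers, with repetitions allowed.

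The *simple regret* is $R_A(n)=\mathbb E f(A(n))-f^*$. The *regret slope* and the *distance slope* are
$$s(A,f)=\liminf_n\frac{-\ln R_A(n)}{\ln n},\qquad \sigma(A,f)=\liminf_n\frac{-\ln \mathbb E\|A(n)-x^*\|}{\ln n}.$$
They lie in $[0,\infty]$, and larger is better. We write $R_i=R_{A_i}$ and $s^*(f)=\sup_i s(A_i,f)$. A sequence is *negligible* if it is $O(n^{-k})$ for every $k$.

The lower bounds use Bernoulli fitnesses $f,g$ with values in $[1/4,3/4]$. One evaluation then has Kullback–Leibler divergence at most $\frac{16}{3}\|f-g\|_\infty^2$. By the chain rule and Pinsker's inequality, every event $E$ determined by a run with budget $n$ satisfies
$$|P_f(E)-P_g(E)|\le 2\sqrt n\,\|f-g\|_\infty.\tag{2}$$

### Audits

All the upper bounds start by observing the solvers at budgets much smaller than $n$.

> **Algorithm 1.** Audit for total budget $n$.
>
> 1. Let $L=\lfloor (n/8)^{1/8}\rfloor$.
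> 2. For all $i,m\le L$, run $A_i$ with budget $m$, independently $L^3$ times. The outputs form *sample* $(i,m)$.
> 3. Evaluate each output $x$ another $L^3$ times, and call the average $\hat f(x)$. Let $\hat f_{\min}$ be the least of these averages.

The audit costs at most $2L^8\le n/4$ evaluations. By Eq. 1, except with the negligible probability $2L^5e^{-L/v}$,
$$|\hat f(x)-f(x)|\le 1/L\quad\text{at every audited point.}\tag{3}$$

## 3. LOWER BOUND

This section shows that simple regret admits no algorithm that is best everywhere. The fitnesses are steep to the left of the optimum and flat to its right. A cautious solver obtains a small regret by erring to the right. To beat it one has to move closer to the steep side, and on some fitness this fails infinitely often.

Fix $1\le q<p$ and put $a=p/(2q)>1/2$. Let $\psi(u)=-|u|^{q-1}$ for $u<0$ and $\psi(u)=u^{p-1}$ for $u\ge0$. Consider the maps $T:[0,1]\to\mathbb R$ that vanish at some $t\in[1/4,3/4]$ and satisfy
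$$(y-x)/2\le T(y)-T(x)\le y-x\quad\text{for }x<y.$$
Let $\mathcal F$ be the class of Bernoulli fitnesses
$$f_T(x)=\frac12+\frac14\int_0^x\psi(T(y))\,dy,\qquad x\in[0,1].$$
They are convex, take values in $[1/4,3/4]$, and have unique minimizer $t$. With $\kappa=2^{-p-1}/p$, integration gives
$$\begin{aligned}\kappa(t-x)^q&\le f_T(x)-f_T^*\le(t-x)^q&&\text{for }x\le t,\\ \kappa(x-t)^p&\le f_T(x)-f_T^*\le(x-t)^p&&\text{for }x\ge t.\end{aligned}\tag{4}$$
Let $\mathcal F_0$ be the subclass in which $T$ is affine on finitely many pieces and $t$ is a dyadic rational.

> **Algorithm 2.** Three solvers with budget $m$.
>
> *Bisection.* Put $h=m^{-1/(2q)}\ln^2m$, $\Delta=2^{-q-1}h^q$ and $[l,u]=[1/4,3/4]$. While $u-l>h$, let $x=(l+u)/2$ and evaluate each of $x$ and $x+h$ a total of $\lfloor m/(2\log_2m)\rfloor$ times. If $\hat f(x)-\hat f(x+h)>\Delta/2$, set $l=x$. Otherwise set $u=x$.
>
> **Race** runs the bisection and returns $l+3h$.
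>
> **Snap** runs the bisection and returns a dyadic rational of least denominator in $[l,l+3h]$.
>
> **Parabola** (for $q=2$) runs the bisection with budget $\lfloor m/2\rfloor$. With $w=1/\ln m$, it evaluates each of $l$, $l-w$ and $l-2w$ a total of $\lfloor m/6\rfloor$ times, and fits a parabola to the three averages. It returns the vertex plus $m^{-1/2}\ln^3m$, clipped to $[0,1]$.

**LEMMA 1.** (Slopes of the three solvers) *Race has regret slope at least $a$ on $\mathcal F$. Snap has infinite regret slope on $\mathcal F_0$. For $q=2$, Parabola has regret slope at least $2a$ on $\mathcal F_0$.*

**Proof of Lemma 1.** The bisection has at most $\log_2m$ rounds, and $m\Delta^2/\ln m=\Omega(\ln^3m)$. So all its averages are accurate to within $\Delta/5$, except with negligible probability. Assume that they are.

If $x\ge t$, then $f(x)-f(x+h)\le0$ and $u$ is updated. If $x\le t-2h$, then $T\le-h/2$ on $[x,x+h]$, so $f(x)-f(x+h)\ge\Delta$ and $l$ is updated. Hence $l\le t\le u+2h$ throughout, and at the end $t\in[l,l+3h]$.

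By Eq. 4, Race returns a point whose value is within $(3h)^p=m^{-a+o(1)}$ of $f^*$. If $t$ is a multiple of $2^{-k}$, Snap returns $t$ as soon as $3h<2^{-k}$.

Now let $q=2$ and $f\in\mathcal F_0$. On a left neighbourhood of $t$ we have $f(x)=f^*+\mu(t-x)^2$ with $\mu\in[1/16,1/8]$. For large $m$ this neighbourhood contains the three points, and $t-l\le w$. With $y_k=f(l-kw)$,
$$t=l-w+\frac{w\,(y_2-y_0)}{2(y_0-2y_1+y_2)},\qquad y_0-2y_1+y_2=2\mu w^2,\qquad |y_2-y_0|\le8\mu w^2.$$
Except with negligible probability, each $y_k$ is estimated to within $m^{-1/2}\ln m$. The fitted vertex is then within $O(m^{-1/2}\ln^2m)$ of $t$. For large $m$ the output lies in $[t,\,t+2m^{-1/2}\ln^3m]$, and Eq. 4 gives slope at least $p/2=2a$. $\square$

**THEOREM 2.** (Improving on the race causes a collapse) *Let $Z$ be any solver with $s(Z,f)>a$ for every $f\in\mathcal F_0$. There are a fitness $f\in\mathcal F$ and budgets $N_j\to\infty$ such that*
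$$P_f\left(f(Z(N_j))-f^*\ge\frac{\kappa\,4^{-q}}{\sqrt{N_j}\,\ln N_j}\right)\to1.$$
*In particular $s(Z,f)\le1/2$.*

**Proof of Theorem 2.** We construct piecewise affine maps $T_j$ with slopes in the open interval $(1/2,1)$ and with dyadic zeros $t_j\in(1/4,3/4)$. Write $f_j=f_{T_j}\in\mathcal F_0$, and start from $T_1(x)=\frac34(x-\frac12)$.

Given $T_j$, fix $K>1$ so large that its slopes stay in $(1/2,1)$ when multiplied by $K/(K\pm1)$. For a large budget $n$, let $h$ be the largest power of two not exceeding $(\sqrt n\ln n)^{-1/q}$, and let $I=[t_j-Kh,\,t_j+Kh]$.

Let $S$ be the continuous map that is the identity outside $I$, sends $t_j+h$ to $t_j$, and is affine on the two resulting parts of $I$. Its slopes there are $K/(K\pm1)$. Put
$$T_{j+1}=T_j\circ S,\qquad t_{j+1}=t_j+h.$$
For large $n$ these have the required properties, and $\|T_{j+1}-T_j\|_\infty\le h$.

The functions $\psi\circ T_j$ and $\psi\circ T_{j+1}$ agree outside $I$. On $I$ both are at most $(Kh)^{q-1}$ in absolute value. Therefore
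$$\sqrt n\,\|f_{j+1}-f_j\|_\infty\le\sqrt n\,(Kh)^q\le K^q/\ln n.\tag{5}$$
By Markov's inequality and Eq. 4, on the fitness $f_j$,
$$P_{f_j}\big(Z(n)>t_j+h/2\big)\le\frac{R_Z(n)}{\kappa(h/2)^p}.\tag{6}$$
This tends to zero, because $h^p=n^{-a-o(1)}$ and $s(Z,f_j)>a$. Choose $n=N_j$, larger than the previous budgets, so that $h=h_j$ and the right sides of Eqs. 5 and 6 are all at most $2^{-j}$.

The $T_j$ converge uniformly to an admissible map $T$, and the $t_j$ increase to its zero $t$. By dominated convergence, $f_j\to f=f_T\in\mathcal F$. Since the budgets increase, Eq. 5 gives $\sqrt{N_j}\,\|f-f_j\|_\infty\le2^{1-j}$. Eqs. 2 and 6 now yield
$$P_f\big(Z(N_j)\le t_j+h_j/2\big)\ge1-5\cdot2^{-j}.$$
On this event $t-Z(N_j)\ge h_j/2$, because $t\ge t_j+h_j$. The first line of Eq. 4 and $h_j\ge\frac12(\sqrt{N_j}\ln N_j)^{-1/q}$ complete the proof. $\square$

For example, take $q=2$ and $p=4$. Race has slope at least 1 on all of $\mathcal F$, and Parabola has slope at least 2 on $\mathcal F_0$. Any algorithm with slope above 1 throughout $\mathcal F_0$ falls to $1/2$ on some fitness of $\mathcal F$. This holds even if it knows both solvers and both classes, and evaluates wherever it likes.

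## 4. UPPER BOUNDS

### 4.1 Distance to the optimum

The distance between two recommendations can be seen without any evaluation. This is enough to avoid the obstruction of Section 3.

A *rate* is a positive sequence tending to zero. A *catalogue* is a countable set of rates that contains $m^{-b}$ for all rational $b>0$ and is closed under square roots. Every countable set of rates extends to a catalogue. One may include, for instance, all $Cm^{-b}\ln^k(m+1)$ and all $Ce^{-bm}$ with rational $C,b>0$ and rational $k$.

A *claim* is a tuple $(i,r,\rho,m_0)$ with $r,\rho$ in the catalogue. It is *true* for a well-posed fitness if
$$P\Big(\|A_i(m)-x^*\|\le r(m)\ \text{ and }\ f(A_i(m))-f^*\le\rho(m)\Big)\ge\frac34\quad\text{for all }m\ge m_0.\tag{7}$$
The rate $\rho$ may be very slow, and it does not appear in the error radius below. If $f(x)-f^*\le C\|x-x^*\|^q$ for some $C,q>0$, the condition on $\rho$ is automatic for large $m$: take $\rho=r^{2^{-k}}$ with $2^{-k}<q$.

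Fix an enumeration of all claims. A claim *passes* the audit if $i,m_0\le L$ and there is a witness $y\in X$ with the following property. For every $m\in[m_0,L]$, a fraction at least $3/4-1/L$ of the points $x$ of sample $(i,m)$ satisfy
$$\|x-y\|\le r(m)\quad\text{and}\quad\hat f(x)\le\hat f_{\min}+\rho(m)+2/L.\tag{8}$$

> **Algorithm 3.** The solver $U_\delta$ with budget $n$, for $0<\delta<1$.
>
> 1. Run the audit.
> 2. Put $\ell_i=\lceil8\ln(i(i+1)/\delta)\rceil$ and $n_i=\lfloor n/(2i(i+1)\ell_i)\rfloor$. For each $i\le L$ with $n_i\ge1$, make $\ell_i$ fresh runs of $A_i$ with budget $n_i$.
> 3. Set $Q=X$ and go through the first $L$ claims in order. For each $H=(i,r,\rho,m_0)$ that passes and has $m_0\le n_i$, let $Q_H$ be the set of $y\in X$ lying within $r(n_i)$ of more than half of the $\ell_i$ outputs. Replace $Q$ by $Q\cap Q_H$, unless this set is empty.
> 4. Return the lexicographically least point of the compact set $Q$.

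Step 2 costs at most $n/2$ evaluations. At any given budget, many false claims may pass, since they can first go wrong at budgets that the audit does not reach. The order in step 3 makes them harmless. A late claim can move the answer only inside the regions of the claims accepted before it.

**LEMMA 3.** (The audit settles each fixed claim) *Suppose that $f$ is well posed and that some claim is true. Then each fixed claim passes if and only if it is true, except with negligible probability.*

**Proof of Lemma 3.** We take $n$ large and work on the event of Eq. 3.

Consider a true claim. Since $\hat f_{\min}\ge f^*-1/L$, any point that satisfies the two inequalities in Eq. 7 satisfies Eq. 8 with $y=x^*$. By Hoeffding's inequality, such points form a fraction at least $3/4-1/L$ of every relevant sample, except with probability $Le^{-2L}$. So the claim passes.

Apply this at $m=L$ to one fixed true claim, whose second rate we call $\rho_0$. Except with negligible probability,
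$$\hat f_{\min}\le f^*+\rho_0(L)+1/L.\tag{9}$$

Now let $(i,r,\rho,m_0)$ be false. Define
$$B(y,m,\eta)=\{x:\ \|x-y\|\le r(m)+\eta,\ \ f(x)\le f^*+\rho(m)+\eta\}.$$
For every $y\in X$ there is $m_y\ge m_0$ with $P(A_i(m_y)\in B(y,m_y,0))<3/4$. Otherwise $B(y,m,0)$ would be nonempty for all $m\ge m_0$, giving points $x_m\to y$ with $f(x_m)\to f^*$. Then $y=x^*$, and the claim would be true.

The sets $B(y,m_y,\eta)$ decrease to $B(y,m_y,0)$ as $\eta\downarrow0$. Hence there is $\eta_y>0$ with
$$P\big(A_i(m_y)\in B(y,m_y,\eta_y)\big)<3/4-2\eta_y.$$
By compactness, there is a finite set $Y$ such that the balls of centre $y\in Y$ and radius $\eta_y$ cover $X$. For large $n$, every $y\in Y$ satisfies $m_y\le L$ and $\rho_0(L)+4/L\le\eta_y$.

Suppose that the claim passes with witness $z$, and pick $y\in Y$ with $\|z-y\|\le\eta_y$. By Eqs. 3, 8 and 9, every point of sample $(i,m_y)$ counted for $z$ lies in $B(y,m_y,\eta_y)$. That set therefore has empirical frequency at least $3/4-\eta_y$. The probability that this happens for some $y\in Y$ is at most $\sum_{y\in Y}e^{-2L^3\eta_y^2}$, which is negligible. $\square$

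**THEOREM 4.** (Upper bound in distance) *Fix a portfolio and a catalogue. Let $f$ be well posed, and let the claim $(i,r,\rho,m_0)$ be true. There is a negligible sequence $\nu$, which depends on $f$ and on the claim but not on $\delta$, such that whenever $n_i\ge m_0$,*
$$P\big(\|U_\delta(n)-x^*\|>2r(n_i)\big)\le\delta+\nu(n).$$

For fixed $\delta$, the budget $n_i$ is asymptotically a constant fraction of $n$. This fraction depends only on $i$ and $\delta$.

**Proof of Theorem 4.** Let $H$ be the given claim and $k$ its rank in the enumeration. By Lemma 3, outside an event of negligible probability $\nu(n)$, we have $L\ge k$ and the passing claims among the first $k$ are exactly the true ones. The audit does not involve $\delta$, so neither does $\nu$.

For each solver $A_j$ run in step 2, let $e_j$ be the least number with $P(\|A_j(n_j)-x^*\|\le e_j)\ge3/4$. By Hoeffding's inequality, more than half of its outputs lie within $e_j$ of $x^*$, except with probability
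$$e^{-\ell_j/8}\le\frac{\delta}{j(j+1)}.$$
These probabilities sum to at most $\delta$. Assume that none of the exceptional events occurs.

Each claim $H'=(j,r',\rho',m_0')$ of rank at most $k$ that is used in step 3 is true and has $m_0'\le n_j$. Thus $e_j\le r'(n_j)$, and $x^*\in Q_{H'}$. So $Q$ contains $x^*$ up to and including rank $k$, and the intersection with $Q_H$ is carried out.

Later steps only shrink $Q$. The output and $x^*$ therefore both belong to $Q_H$. Two majorities have a common element, so both points are within $r(n_i)$ of the same output of $A_i$. $\square$

Let $U$ be the solver that runs $U_\delta$ with $\delta=\exp(-\ln^2(n+1))$ at budget $n$.

**COROLLARY 5.** *Let $f$ be well posed, with $f(x)-f^*\le C\|x-x^*\|^q$ on $X$ for some $C,q>0$. Then*
$$\sigma(U,f)\ge\sup_i\sigma(A_i,f).$$
*If moreover $f(x)-f^*\ge c\|x-x^*\|^p$ on $X$ for some $c>0$ and $p\ge q$, then*
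$$s(U,f)\ge\frac qp\,s^*(f).$$
*The solver $U$ does not know $c,C,p$ or $q$.*

**Proof of Corollary 5.** Here $\delta$ is negligible and $n_i=n^{1-o(1)}$ for each fixed $i$. By Theorem 4, a true claim with $r(m)=m^{-b}$ gives $\|U(n)-x^*\|\le n^{-b+o(1)}$, except with negligible probability. Since $X$ and $f$ are bounded, this implies $\sigma(U,f)\ge b$ and $s(U,f)\ge qb$.

By Markov's inequality and the remark after Eq. 7, such a claim exists for every positive rational $b<\sigma(A_i,f)$. Under the lower growth bound, $\mathbb E\|A_i(m)-x^*\|^p\le R_i(m)/c$. Such a claim then also exists for every positive rational $b<s(A_i,f)/p$. $\square$

The case $p=q$ contains the fitnesses $c+\lambda\|x-x^*\|^p$ of [6]. It also contains every $C^2$ fitness whose unique minimizer is interior and has a positive definite Hessian. On all of these, $U$ matches the portfolio in both slopes.

### 4.2 Simple regret on arbitrary fitnesses

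From here to the end of the section, $f$ is any fitness in the sense of Section 2.

Let $\hat\mu_{i,m}$ be the mean of $\hat f$ over sample $(i,m)$. Put
$$\hat R_{i,m}=\hat\mu_{i,m}-\min_{j,k\le L}\hat\mu_{j,k},\qquad \tau(L)=\min_{j,k\le L}R_j(k).$$
By Eq. 3 and Hoeffding's inequality, every $\hat\mu_{i,m}$ is within $2/L$ of $\mathbb Ef(A_i(m))$, except with negligible probability. In that case
$$R_i(m)-\tau(L)-4/L\le\hat R_{i,m}\le R_i(m)+4/L\quad\text{for all }i,m\le L.\tag{10}$$

A *regret claim* $(i,b,m_0)$, with $m_0\ge2$, is *true* if $R_i(m)\le m^{-b}$ for all $m\ge m_0$. It *passes* if $i,m_0\le L$ and $\hat R_{i,m}\le m^{-b}+4/L$ for all $m\in[m_0,L]$. Under Eq. 10, each true regret claim passes once $n$ is large.

> **Algorithm 4.** The solver $V_b$ with budget $n$, for $b>0$.
>
> 1. Run the audit. Put $J=\lceil\ln n\rceil$, $n'=\lfloor n/(4J)\rfloor$ and $\eta=n^{-1/2}\ln^2n$.
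> 2. In a fixed enumeration of the regret claims with exponent $b$, find the first passing claim whose solver index $i$ is at most $J$. If there is none, take $i=1$.
> 3. For each $j\le J$, compute $x_j=A_j(n')$ and evaluate it $n'$ times.
> 4. Return $x_i$, unless its average exceeds the least average by more than $2\eta$. In that case return a point with the least average.

**THEOREM 6.** (One fast slope can be kept) *For every portfolio and every fitness, $s(V_b,f)\ge\min(s^*(f),1/2)$. If $s^*(f)>b$, then $s(V_b,f)\ge b$.*

**Proof of Theorem 6.** Except with negligible probability, Eq. 10 holds and all the averages in step 3 are accurate to within $\eta$. In both branches of step 4, the output $\hat x$ then satisfies
$$f(\hat x)\le\min_{j\le J}f(x_j)+4\eta\qquad\text{and}\qquad f(\hat x)\le f(x_i).$$
Since $n'=n^{1-o(1)}$, the first inequality proves the first statement.

If $s^*(f)>b$, some regret claim with exponent $b$ is true, and $\tau(L)\to0$. Take the first true one. Each of the finitely many earlier claims $(j,b,m_0)$ has a fixed $m\ge m_0$ with $R_j(m)>m^{-b}$. By Eq. 10, they all fail for large $n$. So step 2 selects the first true claim. The second inequality then bounds the regret by $(n')^{-b}$ plus a negligible term. $\square$

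Theorem 2 forces failures at infinitely many budgets. The next result shows that they can be confined to rare episodes.

**THEOREM 7.** (All slopes, at most budgets) *Fix a portfolio and a nondecreasing integer sequence $\chi(n)\to\infty$. There is a solver $W$ with the following property. For every fitness and every $0<\alpha<s^*(f)$, there are $n_0$ and $\gamma$ such that, for every $N$, the set*
$$\{n\in[n_0,N]:\ R_W(n)>n^{-\alpha}\}$$
*is covered by at most $\chi(N)$ intervals of the form $[m,m^\gamma]$.*

Each such interval has length $\ln\gamma$ on the scale of $\ln\ln n$. If $\chi(n)=o(\ln\ln n)$, the exceptional budgets have density zero on that scale.

**Proof of Theorem 7.** Enumerate the regret claims with positive rational exponent. After the audit, $W$ picks a passing claim of largest exponent among the first $\chi(n)$. It returns the output of a fresh run of that claim's solver with budget $\lceil n/2\rceil$. If no claim passes, it uses $A_1$.

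Fix a rational $b\in(\alpha,s^*(f))$, and a true regret claim with exponent $b$. For any regret claim $H=(i,b',m_0)$, let $m_H$ be the least $m\ge m_0$ with $R_i(m)>2m^{-b}$. Put $m_H=\infty$ if there is none.

Take $n$ large and assume Eq. 10. The true claim passes, so the selected claim $H$ has $b'\ge b$. Also $\tau(L)\le L^{-b}$. If $m_H\le L$, the test at $m_H$ gives
$$2m_H^{-b}-L^{-b}-4/L\le m_H^{-b}+4/L,\qquad\text{hence}\qquad L^{\min(b,1)}\le9m_H^b.$$
The last inequality also holds when $m_H>L$. Since $n<8(L+1)^8$ and $m_H\ge2$, it follows that $n\le m_H^\gamma$ for some $\gamma$ depending only on $b$.

Suppose that $n$ lies in none of the intervals $[m_H,m_H^\gamma]$ attached to the first $\chi(n)$ claims. Then the selected claim has $m_H>n$, and $m_0\le L\le\lceil n/2\rceil$. Thus $R_W(n)$ is at most $2(n/2)^{-b}$ plus a negligible term. This is below $n^{-\alpha}$ for large $n$. $\square$

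## 5. TIGHTNESS

### 5.1 Simple regret

A *promise* is an interval $[\alpha,\beta]$ with $0<\alpha\le\beta<\infty$. A solver $Z$ *keeps* it if $s^*(f)>\beta$ implies $s(Z,f)\ge\alpha$ for every fitness $f$. The promise is *fast* if $\alpha>1/2$. A set of promises is *feasible* if, for every domain and every portfolio, some solver keeps them all.

**THEOREM 8.** (The exact price of combining solvers)

*(a) A set of promises is feasible if and only if it has no fast promise or its fast promises have a common point.*

*(b) For $1\le q<p$, no solver can replace the factor $q/p$ of Corollary 5 by a larger one.*

*Both impossibility statements already hold for a portfolio of two solvers and convex Bernoulli fitnesses on $[0,1]$.*

**Proof of Theorem 8.** (a) Let $b$ belong to all the fast promises, with $b>0$ arbitrary if there are none. By Theorem 6, $V_b$ keeps every promise.

Conversely, if the fast promises have no common point, two of them satisfy $1/2<\alpha_1\le\beta_1<\alpha_2$. Choose $a\in(\beta_1,\alpha_2)$, $q=2$ and $p=4a$, and take the portfolio (Race, Snap). By Lemma 1, a solver that keeps the second promise has slope at least $\alpha_2>a$ on $\mathcal F_0$. By Theorem 2, it has slope at most $1/2<\alpha_1$ on some $f\in\mathcal F$. There $s^*(f)\ge a>\beta_1$, so the first promise is broken.

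(b) By Eq. 4, every fitness of $\mathcal F$ satisfies the two growth bounds. Take the portfolio (Race, Snap), and suppose that $s(Z,f)\ge\theta s^*(f)$ on $\mathcal F$ for some $\theta>0$. Then $Z$ has infinite slope on $\mathcal F_0$. Theorem 2 gives $\theta a\le1/2$, that is, $\theta\le q/p$. $\square$

### 5.2 Distance to the optimum

Say that $Z$ *matches* a true claim *with factor* $\lambda$ if there is $c\in(0,1]$ such that, for all large $n$,
$$P\big(\|Z(n)-x^*\|\le\lambda\,r(\lfloor cn\rfloor)\big)\ge3/4.$$
By Theorem 4, $U_{1/5}$ matches every true claim with factor 2.

**PROPOSITION 9.** *Consider the Bernoulli fitnesses $f_t(x)=\frac14+\frac12(x-t)^2$, with $x,t\in[0,1]$. There is a portfolio of three solvers such that:*

*(a) if arbitrary rates are allowed in place of a catalogue, no solver matches all true claims, whatever the factor;*

*(b) for a suitable catalogue, no solver matches all true claims with a factor $\lambda<2$.*

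**Proof of Proposition 9.** Let $\epsilon_k=4^{-k!}$ and $N_k=1/\epsilon_k$. Take $t=\sum_{k\ge1}\omega_k\epsilon_k$ with digits $\omega_k\in\{0,1\}$, and let $t_k$ be the $k$th partial sum. Call $[\epsilon_{k-1}^{-3},\epsilon_k^{-3})$ *phase* $k$. For fixed $c$, this phase contains $\lfloor cN_k\rfloor$ once $k$ is large.

We have $t=\frac12+f_t(0)-f_t(1)$. A budget in phase $k$ thus gives an estimate of $t$ with standard deviation $O(\epsilon_{k-1}^{3/2})$. This determines the first $k-1$ digits with probability tending to 1. For $\theta\in\{0,\frac12,1\}$, the solver $B_\theta$ decodes these digits and returns $t_{k-1}+\theta\epsilon_k$. It has a true claim in which both rates equal
$$r_\theta(m)=|\theta-\omega_k|\,\epsilon_k+2\epsilon_{k+1}\quad\text{for }m\text{ in phase }k.$$
By Eq. 2, for any solver $Z$, the laws of $Z(N_k)$ under $f_t$ and $f_{t_{k-1}}$ differ by at most $4\sqrt{\epsilon_k}$ in total variation.

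(a) Choose the digits successively. Set $\omega_k=1$ if, under $f_{t_{k-1}}$, the event $Z(N_k)\le t_{k-1}+\epsilon_k/2$ has probability at least $1/2$. Otherwise set $\omega_k=0$. Under $f_t$, we then have $|Z(N_k)-t|\ge\epsilon_k/4$ with probability at least $1/2-o(1)$. Some $\theta\in\{0,1\}$ equals $\omega_k$ infinitely often. In those phases $r_\theta=2\epsilon_{k+1}=o(\epsilon_k)$, so $Z$ does not match the claim of $B_\theta$.

(b) The rate $r_{1/2}$ does not depend on $t$, so we may put it in the catalogue. Suppose that $Z$ matches all true claims with factor $\lambda$.

If $t'$ has finitely many nonzero digits, $B_0$ has a true claim with rate $m^{-2}$ on $f_{t'}$. Hence, under $f_{t'}$ and for all large $k$, we have $|Z(N_k)-t'|\le\epsilon_k/k$ with probability at least $3/4$.

Start from $t'=0$. Repeatedly choose such a $k$, beyond the previous ones, and set that digit to 1. For the limit $t$, along the chosen $k$ and with probability at least $3/4-o(1)$,
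$$|Z(N_k)-t|\ge(1-1/k)\,\epsilon_k=(2-o(1))\,r_{1/2}(\lfloor cN_k\rfloor).$$
So $\lambda\ge2$. $\square$

## 6. CONCLUSION

The guarantees available against an arbitrary countable portfolio are summarized below.

| Criterion | Fitnesses | One algorithm attains | Limit |
|---|---|---|---|
| Distance, fixed confidence | Hölder, unique minimizer | $2r(\lfloor cn\rfloor)$ for each catalogue rate $r$ met by a solver | The factor 2 and the restriction on rates are needed |
| Distance slope | Hölder, unique minimizer | The best slope | No loss |
| Regret slope | Growth of order $p$ | $s^*$ | No loss |
| Regret slope | Growth between orders $1\le q<p$ | $(q/p)\,s^*$ | The factor is optimal |
| Regret slope | All | $\min(s^*,1/2)$, and one chosen $b$ when $s^*>b$ | No second value above $1/2$ |

For the problems of [6], the demand for a single algorithm can therefore be met. Put R-EDA, QLR and UH-CMA, restricted to a compact box, in the portfolio. On each Hölder fitness with a unique minimizer, $U_\delta$ inherits every catalogue rate that one of them actually has, whether or not that rate has been proved. Since there are countably many programs, the portfolio can even contain all computable solvers, although the resulting rule is then not claimed to be computable.

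The guarantees start at a budget that depends on the fitness, and this is unavoidable. On the Bernoulli fitnesses $1/2\pm\eta x$ over $[0,1]$, one of the constant solvers $0$ and $1$ is exact. By Eq. 2, finding out which one takes $\Omega(\eta^{-2})$ evaluations.

Two questions remain open. The first is to find conditions on practical solvers under which this initial budget is small. The second is to determine the shortest possible length of the exceptional episodes in Theorem 7.
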